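# Communication-Optimal Distributed Online Classification with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An efficient distributed online learning protocol retains the loss bound of a serial learner, while each of its $m$ learners communicates only in proportion to that bound. We determine, up to logarithmic factors, what this costs for margin classifiers when every bit is counted. For every bounded kernel and margin $\gamma$, we give a protocol that retains the Perceptron's mistake bound up to a factor $1+\alpha$, even against an adaptive adversary. Each mistake costs polylogarithmically many bits per learner, which reduces the total from $\tilde O(m\gamma^{-4})$ to $\tilde O(m\gamma^{-2})$. In dimension $d$, we show that $\tilde\Theta(m\min\{d^2,\gamma^{-2}\})$ bits is a threshold below which no protocol does substantially better than isolated learners. Finally, kernels are necessary: a hypothesis class admits a nontrivial protocol with bounded communication only if some kernel separates it with a positive margin.

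## 1 Introduction

We study a real-time classification service run by $m$ local learners, each serving its own data stream. If the learners share all their examples, the system errs no more often than one serial learner. If they share nothing, each of them may have to repeat the mistakes of the others. Kamp et al. [13, 14] asked for protocols that keep the serial loss bound and communicate only $m$ times that bound.

Kamp, Bothe, Boley and Mock [13] proposed kernel models for this purpose, since a rich hypothesis class lets the loss, and with it the communication, come to an end. The obstacle is the size of these models. Their protocol bounds it by truncating the support vector expansion. For a fixed compression error, this adds a term linear in time to the loss bound. Moreover, the number and the dimension of the retained support vectors enter the communication bound as constants.

When these constants are counted, the best protocols we know of are far from the goal. They broadcast every misclassified example [3]. For margin $\gamma$ in dimension $d$, this takes $\tilde O(md^2)$ bits. A random projection [1, 2] reduces the dimension to $\tilde O(\gamma^{-2})$ and gives $\tilde O(m\gamma^{-4})$ bits. In both cases each learner pays the square of the mistake bound. In this paper we settle when the square is needed.

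- **A protocol for every kernel (Thm. 5).** Over $T$ examples it makes at most $(1+\alpha)\gamma^{-2}$ mistakes with high probability. For constant $\alpha$, each mistake costs $O(\log^4(2/\gamma)\log T)$ bits per learner. It also retains the serial bounds for noisy and drifting data. The factor $\log T$ is necessary (Prop. 7).
- **A matching lower bound in every dimension (Thm. 9).** A protocol either sends $\tilde\Omega(m\min\{d^2,\gamma^{-2}\})$ bits or makes, up to logarithmic factors, as many mistakes as isolated learners.
- **A converse (Thm. 11).** If no kernel separates a class with a positive margin, then bounded communication cannot improve on random guessing when each learner sees one example.

The following table gives the resulting picture (Cor. 10), without logarithmic factors.

| Regime | Mistakes | Bits per learner when broadcasting mistakes | Bits per learner, necessary and sufficient |
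|---|---|---|---|
| $d\le\gamma^{-1}$ | $d$ | $d^2$ | $d^2$ |
| $\gamma^{-1}\le d\le\gamma^{-2}$ | $d$ | $d^2$ | $\gamma^{-2}$ |
| $d\ge\gamma^{-2}$, general kernels | $\gamma^{-2}$ | $\gamma^{-4}$ | $\gamma^{-2}$ |

Earlier lower bounds for halfspaces concern batch learning [3, 7] or the memory of a streaming algorithm [8], and do not multiply $d^2$ by $m$. Indeed, distributed boosting solves the batch problem with $\tilde O(d^2+md)$ bits [3, 9], so our bound separates online from batch learning. Shared random directions give dimension-free communication in batch optimization [21], where the data can be revisited and only the final model matters. Recent regret bounds under limited communication treat prediction with experts [19] and gradients passed through a given compressor [20].

Our protocol (Sec. 2) sketches the sum of $q$ consecutive updates with only $\tilde O(q)$ numbers, for every dyadic $q$. Such a sketch is inaccurate when the sum is long. We therefore give recent updates slightly more weight. This adds the squared lengths of all these sums to the Perceptron's potential, where they pay for the sketching error. Dyadic decompositions of this kind come from continual counting [10], and our pairing of blocks is that of the fast multipole method [11]. Adaptivity is handled by a local version of the computation-paths argument of [5].

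The lower bound (Sec. 3) rewinds an online protocol and extracts many inner products from it. It builds on an inequality of Hadar et al. [12] and on the direct-sum conditioning of [4]. The converse adapts the connection between margin and discrepancy of Linial and Shraibman [15]. Limitations are discussed in Sec. 4.

## 2 Distributed Online Learning with Sketched Kernel Models

This section fixes the model, restates the efficiency criterion in bits, and defines the protocol.

*Preliminaries:* Each of $m$ **local learners** is connected by a link to a **coordinator**. All parties share their randomness and know a bound $T\ge2$ on the total number of examples. At time $t$, one learner $i_t$ receives an instance $x_t\in\mathcal X$, predicts a label, and receives the true label $y_t\in\{\pm1\}$. Examples arrive one at a time. In the simultaneous rounds of [13], all learners could receive the same new example, which would rule out any mistake bound independent of $m$.

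On receiving an instance or a label, a learner may send a message to the coordinator. This starts a **conversation**, in which the coordinator addresses learners one at a time and each addressed learner may reply. A conversation is finite and ends before the next prediction or input. Our protocols never communicate between an instance and its prediction, whereas our lower bounds allow this.

There is no global clock. Thus, the state of a learner is determined by the shared randomness and the ordered list of its inputs and incoming messages. Messages are non-empty bit strings, so a list of messages of total length $b$ has a prefix-free encoding with $O(b+1)$ bits.

An **oblivious adversary** fixes the sequence $(i_t,x_t,y_t)$ in advance. An **adaptive adversary** chooses each triple after seeing all earlier predictions. Neither sees the shared randomness or the content of messages.

Let $k$ be a kernel with $k(x,x)\le1$, separable reproducing kernel Hilbert space $\mathcal H$, and feature map $\Phi(x)=k(x,\cdot)$. For $\gamma\in(0,1]$, a sequence is **$\gamma$-separable** if some $f$ with $\|f\|\le1$ satisfies $y_tf(x_t)\ge\gamma$ for all $t$. The **hinge loss** is $\ell_t(f)=\max\{0,1-y_tf(x_t)\}$, and $L(f)=\sum_t\ell_t(f)$. The notation $\tilde O$ hides factors polylogarithmic in $T$, $1/\gamma$ and the inverse failure probability.

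*Efficiency Criterion:* Let $M$ be the total number of mistakes and $C$ the total number of bits sent on all links. We use the criterion of [13] with absolute constants.

**Definition 1.** *Let $\mathbf L$ be the mistake bound of a serial algorithm. A protocol is **consistent** if $M\in O(\mathbf L)$. It is **efficient up to a factor $\varphi$** if in addition $C\in O(\varphi\, m\,\mathbf L)$.*

For the kernel Perceptron on $\gamma$-separable sequences, $\mathbf L=\gamma^{-2}$ [17].

*The Multiscale Protocol:* The parameters are an integer $H\ge1$, an accuracy $\alpha\in(0,1]$, and a failure probability $\delta\in(0,1)$. We set
$$N=2^H,\qquad \kappa=\frac{\alpha}{H+1},\qquad \varepsilon=\frac{\kappa}{24},\qquad r=\left\lceil\frac{32}{\varepsilon^2}\ln\frac{4T}{\delta}\right\rceil .$$
A learner that errs informs the coordinator, which informs everyone. After $N$ mistakes an **epoch** ends, and the protocol restarts with fresh randomness. Within an epoch, we number the mistakes $0,\dots,N-1$. If mistake $j$ is made on $(x,y)$, its **update** is $v_j=y\Phi(x)$, which only the learner that erred knows. For a set $I$ of mistakes, let $v_I=\sum_{j\in I}v_j$.

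For $h\in\{0,\dots,H-1\}$, the **block** of level $h$ and index $a$ is the set of $j\in\{0,\dots,N-1\}$ with $\lfloor j/2^h\rfloor=a$. We define the **weights**
$$\lambda(s,t)=1+\kappa\cdot\#\{\text{blocks containing both } s \text{ and } t\}\in[1,2].$$
A pair $(I,J)$ of blocks of the same level $h$, with indices $a<a'$, is **linked** in either of two cases:

- $a'-a\ge2$ and $\lfloor a'/2\rfloor-\lfloor a/2\rfloor\le1$;
- $h=0$ and $a'=a+1$.

In both cases $a'-a\le3$, so each block belongs to at most six linked pairs.

**Lemma 2.** *Every pair $s<t$ lies in $I\times J$ for exactly one linked pair $(I,J)$. On $I\times J$, the weight takes a single value $\lambda(I,J)$.*

*Proof.* The gaps $G_h=\lfloor t/2^h\rfloor-\lfloor s/2^h\rfloor$ satisfy $G_0\ge1$, $G_{h+1}\le\lceil G_h/2\rceil\le G_h$, and $G_H=0$. If $G_0=1$, only the second case applies. Otherwise, exactly one level has $G_h\ge2>G_{h+1}$. Finally, a block that meets both $I$ and $J$ contains both. ∎

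Fix an orthonormal basis $(e_l)$ of $\mathcal H$. A **Gaussian feature** is $\omega(v)=\sum_l\zeta_l\langle v,e_l\rangle$, with shared independent standard normal $\zeta_l$. A **sketch** with $n$ rows is $Sv=n^{-1/2}(\omega_1(v),\dots,\omega_n(v))$, with independent features. For fixed $v$ and any $\epsilon\in(0,1)$, the standard $\chi^2$ tail bound gives
$$\Pr\Big[\,\big|\|Sv\|^2-\|v\|^2\big|>\epsilon\|v\|^2\Big]\le2e^{-n\epsilon^2/8}.\tag{1}$$
If $S$ preserves the squared norms of $a+b$ and $a-b$ in this sense, polarization yields
$$|\langle Sa,Sb\rangle-\langle a,b\rangle|\le\tfrac{\epsilon}{2}\big(\|a\|^2+\|b\|^2\big).\tag{2}$$

Each block $I$ has its own independent sketch $S_I$ with $r|I|$ rows, divided into $|I|$ **batches** of $r$ features. Batch $p\in\{0,\dots,|I|-1\}$ is synchronized directly after mistake $\max I+p$, as follows.

1. Each learner evaluates the $r$ features on the sum of its own updates in $I$. If the resulting vector has norm above $|I|\sqrt{2r}$, an **overflow** occurs and the learner replaces the vector by zero.
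2. Each learner rounds the entries to the nearest multiple of $\varepsilon/|I|$ and sends them.
3. The coordinator returns the sum of these vectors to all learners.

Concatenating the returned sums and dividing by $\sqrt{r|I|}$ gives a vector $z_I$ known to everyone. At most $|I|$ learners contribute non-zero vectors. Hence, without overflow,
$$\|z_I-S_Iv_I\|\le\varepsilon/2.\tag{3}$$
After $t$ mistakes of the epoch, all learners predict with the sign of
$$g_t(x)=\sum_{(I,J)\text{ linked},\ t\in J}\lambda(I,J)\,\big\langle z_I,\,S_I\Phi(x)\big\rangle ,$$
where $\operatorname{sign}(0)=1$. This is well defined. For the block of level $h$ and index $a$, the last batch is synchronized after mistake $(a+2)2^h-2$, and this number is smaller than $\min J$ for every linked pair $(I,J)$.

## 3 Performance Guarantees

We begin with the accuracy of the sketches. A sketch is in use only for a number of mistakes proportional to the length of its block, which limits what an adversary can learn about it.

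**Lemma 3.** *Against any adaptive adversary, the following holds with probability at least $1-\delta$. No overflow occurs, and in every epoch, for every linked pair $(I,J)$ and every non-empty initial segment $J'$ of $J$ whose mistakes occur,*
$$\big|\langle z_I,S_Iv_{J'}\rangle-\langle v_I,v_{J'}\rangle\big|\le\varepsilon\big(\|v_I\|^2+\|v_{J'}\|^2+1\big).$$

*Proof.* Fix the coins of the adversary. Labels are binary and are chosen before the prediction. By induction, the set of times at which mistakes occur therefore determines all predictions and all examples.

Fix an epoch and a block $I$, and condition on the examples and predictions up to the last mistake of $I$. This fixes $v_j$ for $j\in I$. The sketch $S_I$ has not been used yet, so it is independent of the conditioning.

The last element of $J'$ is among the next $3|I|$ mistakes, and the times of the mistakes up to that one determine $J'$ and $v_{J'}$. Thus $v_{J'}$ belongs to a list of at most $(2T)^{3|I|}$ vectors that does not depend on $S_I$. We apply (1) with accuracy $\varepsilon$ to $v_I+b$, $v_I-b$ and $b$, for every $b$ in the list. The failure probability is at most
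$$6\,(2T)^{3|I|}\left(\frac{\delta}{4T}\right)^{4|I|}\le\frac{\delta}{4T}.$$
At most $2T$ blocks can be completed within $T$ mistakes, so these failures contribute at most $\delta/2$.

Next, apply (1) to each batch of $I$ and each $v_j$ with $j\in I$. The $r$ feature values have norm at most $\sqrt{2r}$, except with probability $2(\delta/4T)^4$. There are at most $2T^3$ such events, which contribute less than $\delta/2$. Outside them, the triangle inequality excludes an overflow.

By (2), (3) and $\|S_Iv_{J'}\|\le2\|v_{J'}\|$, the error is then at most $\frac\varepsilon2(\|v_I\|^2+\|v_{J'}\|^2)+\varepsilon\|v_{J'}\|$. This implies the claim. ∎

The Perceptron's analysis rests on the fact that the sum of $n$ updates has squared norm at most $n$. The weights $\lambda$ restore this property despite the sketching errors.

**Lemma 4.** *On the event of Lm. 3, the first $n$ mistakes of any epoch satisfy*
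$$\Big\|\sum_{j<n}v_j\Big\|^2\le(1+\alpha)\,n .$$

*Proof.* Set $v_j=0$ for $j\ge n$, and let $E=\sum_I\|v_I\|^2$, summed over all blocks. By the definition of $\lambda$ and Lm. 2,
$$\Big\|\sum_{j<n}v_j\Big\|^2+\kappa E=\sum_{s,t}\lambda(s,t)\langle v_s,v_t\rangle\le(1+\kappa H)\,n+2\sum_{(I,J)}\lambda(I,J)\langle v_I,v_J\rangle .\tag{4}$$
The last sum runs over the linked pairs with $\min J<n$. In each of them $I$ is complete. There are at most $2n$ complete blocks, and hence at most $6n$ such pairs.

If mistake $t$ is made on $(x,y)$, then $y\,g_t(x)\le0$. Summing over $t<n$ gives
$$\sum_{(I,J)}\lambda(I,J)\,\langle z_I,S_Iv_J\rangle\le0 .$$
With Lm. 3 and $\lambda\le2$, the last term of (4) is therefore at most
$$4\varepsilon\sum_{(I,J)}\big(\|v_I\|^2+\|v_J\|^2+1\big)\le24\varepsilon(E+n)=\kappa E+\kappa n .$$
The term $\kappa E$ cancels in (4), and $\kappa(H+1)=\alpha$. ∎

With Lm. 4 we can bound both the mistakes and the communication.

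**Theorem 5.** *The multiscale protocol communicates only after mistakes, and each mistake costs $O(\alpha^{-3}H^4\log(T/\delta))$ bits per link in the worst case. For every kernel and every adaptive adversary, the following statements hold simultaneously with probability at least $1-\delta$.*

*(a) If the sequence is $\gamma$-separable and $N>(1+\alpha)\gamma^{-2}$, then $M\le(1+\alpha)\gamma^{-2}$.*

*(b) If $N\ge T$, then for all $f\in\mathcal H$,*
$$M\le L(f)+(1+\alpha)\|f\|^2+\|f\|\sqrt{(1+\alpha)L(f)} .$$

*(c) If $8B^2\le N\le16B^2$, then for all $f_1,\dots,f_T\in\mathcal H$ of norm at most $B$,*
$$M\le2\sum_t\ell_t(f_t)+12B\Big(B+\sum_{t<T}\|f_{t+1}-f_t\|\Big).$$

*Proof.* After a mistake, at most one batch per level is synchronized. In units of $\varepsilon/|I|$, every message in either direction is a vector in $\mathbb Z^r$ of norm at most $2N^3\sqrt r/\varepsilon$. For $Q\ge1$, there are $O(Q)^r$ integer vectors of norm at most $Q\sqrt r$. A mistake thus costs $O(Hr\log(N/\varepsilon))$ bits per link, which is within the stated bound. From now on, assume the event of Lm. 3.

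(a) Let $n=\min\{M,N\}$. Taking the inner product of the first $n$ updates with the separator gives $\gamma n\le\sqrt{(1+\alpha)n}$. Hence $n\le(1+\alpha)\gamma^{-2}<N$, and so $M=n$.

(b) All mistakes lie in the first epoch, and
$$M-L(f)\le\sum_j\langle f,v_j\rangle\le\|f\|\sqrt{(1+\alpha)M}.$$
Solving for $M$ gives the claim.

(c) In each epoch, all partial sums of updates have norm at most $\sqrt{2N}$. Let mistake $j$ occur at time $t_j$. By summation by parts, $\sum_j\langle f_{t_j},v_j\rangle\le\sqrt{2N}(B+\Gamma')$, where $\Gamma'$ is the path length of $(f_t)$ within the epoch. There are at most $M/N+1$ epochs. With $\Gamma$ the total path length,
$$M\le\sum_t\ell_t(f_t)+\sqrt{2N}\,\big(BM/N+B+\Gamma\big).$$
The claim follows from $B\sqrt{2/N}\le1/2$ and $\sqrt{2N}\le6B$. ∎

With $\alpha=1$, $\delta=1/T$ and the smallest $H$ admissible in (a), the protocol is efficient up to a factor $\log^4(2/\gamma)\log T$. Since $M\le T$, this also holds in expectation. Part (b) requires no knowledge of the margin or the noise.

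In dimension $d<\gamma^{-2}$, cutting-plane methods make only $\tilde O(d)$ mistakes. Part (a) of the next proposition is known [3]. Part (b) shows that the models of such a method can also be distributed with $\tilde O(\gamma^{-2})$ bits per learner.

**Proposition 6.** *Consider the linear kernel on the unit ball of $\mathbb R^d$, with $d\le\gamma^{-2}$. On $\gamma$-separable sequences, $O(d\log(2/\gamma))$ mistakes can be achieved*

*(a) deterministically, with $\tilde O(md^2)$ bits;*

*(b) with probability $1-\delta$ against an oblivious adversary, with $\tilde O(m\gamma^{-2}+d^2)$ bits.*

*Proof.* Round every instance $x$ to a point $\hat x$ of a $\gamma/4$-net of the ball, which takes $O(d\log(2/\gamma))$ bits to describe. Misclassified examples are sent to the coordinator. Let $V_t$ be the set of all $w$ with $y\langle w,\hat x\rangle\ge1/2$ on the first $t$ of them. Let $\nu=\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma^2=1/(\gamma^2d)$, and let $w_t$ be the mean of $\nu$ conditioned on $V_t$.

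Every $V_t$ contains a ball of radius $1/4$ whose center has norm at most $1/\gamma$. Integrating the density over the inscribed cube gives $\nu(V_t)\ge(\gamma/14)^d$.

Suppose the learners predict with the sign of a number within $1/2$ of $\langle w_t,\hat x\rangle$. A mistake then implies $y\langle w_t,\hat x\rangle\le1/2$. Every halfspace containing the mean of a log-concave distribution has mass at least $1/e$ [16]. Thus $\nu(V_{t+1})\le(1-1/e)\nu(V_t)$, which proves the mistake bound. Forwarding the examples to all learners gives (a).

For (b), we use the Brascamp–Lieb inequality [6]: a distribution with a log-concave density relative to $\nu$ has variance at most $\sigma^2$ in every direction. Applied to the exponential tilts of $\nu(\cdot\,|\,V_s)$, it gives $\mathbb E[e^{\langle\theta,w-w_s\rangle}\mid V_s]\le e^{\sigma^2\|\theta\|^2/2}$. For $t>s$, restrict this expectation to $V_t$, apply Jensen's inequality, and take $\theta=(w_t-w_s)/\sigma^2$. This yields
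$$\|w_t-w_s\|^2\le2\sigma^2\ln\big(\nu(V_s)/\nu(V_t)\big).$$

Let $H$ now be the number of binary digits of the mistake bound. Obtain $t'$ from $t$ by clearing its lowest binary one, and put $a_t=w_t-w_{t'}$. Every $w_t$ is a sum of at most $H$ vectors $a_s$ with $s\le t$. Intervals $(t',t]$ of equal length are disjoint, so
$$\sum_t\|a_t\|^2\le2H\gamma^{-2}\ln(14/\gamma).$$

After the $t$-th mistake, the coordinator broadcasts a fresh sketch of $a_t$ with $O(H^2(1+\|a_t\|^2)\log(T/\delta))$ rows, rounded to within $1/(8H)$ in norm. The instances are fixed in advance. We can therefore apply (1) and (2) to $a_t/\|a_t\|$ and every $\hat x$, with accuracy $1/(4H(1+\|a_t\|))$. With probability $1-\delta$, all products $\langle a_t,\hat x\rangle$ are estimated within $1/(2H)$, and each row takes $\tilde O(1)$ bits. There are $\tilde O(\gamma^{-2}+d)$ rows in total. The protocol stops communicating if it would exceed its budget. ∎

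We now turn to lower bounds. The first shows that the criterion of [13] cannot be met literally when bits are counted.

**Proposition 7.** *Let $k(x,x')=(1+\mathbf 1[x=x'])/2$ on $\mathcal X=\{1,2,\dots\}$. Let $s=\lfloor(\gamma^{-2}-2)/8\rfloor\ge1$ and $n=\lfloor T/m\rfloor$, with $n/s$ larger than an absolute constant. A protocol with $\mathbb EM\le ms/8$ on all $\gamma$-separable sequences has $\mathbb EC\in\Omega(ms\log(n/s))$ on one of them.*

*Proof.* A feature map is $\Phi(x)=(e_0+e_x)/\sqrt2$. For a uniformly random $s$-subset $A$ of $[n]$, let $f=\sqrt2\,(2\sum_{x\in A}e_x-e_0)$. This function is $1$ on $A$ and $-1$ elsewhere, and $\|f\|^2=8s+2\le\gamma^{-2}$. One learner after the other receives the instances $1,\dots,n$, labeled by $f$.

At least $m/2$ learners make at most $s/4$ mistakes in expectation. Fix one of them, and let $b$ be the expected number of bits on its link. Record the messages it receives before its first example and in each conversation it starts. This takes $O(b+1)$ bits in expectation. From the record, the shared randomness and the positions of its mistakes, we can simulate the learner and recover $A$.

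For $n/s\ge4e$, the positions have entropy at most $\frac s4\log\frac{4en}s\le\frac s2\log\frac ns$. The entropy of $A$ is at least $s\log\frac ns$. Hence $b\in\Omega(s\log(n/s))$. ∎

For $m$ above a constant and $T\ge(m\gamma^{-2})^2$, every consistent protocol thus needs $\Omega(m\gamma^{-2}\log T)$ bits. Thm. 5 is optimal up to the factor $\log^4(2/\gamma)$.

This argument only charges for describing the target. In dimension $d$, the target has $\tilde O(d)$ bits, so a bound of $d^2$ needs a different idea. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. On a Euclidean space, let $g,g'$ be standard Gaussian vectors whose coordinate pairs are independent with correlation $\rho$. Let $\mu_\rho$ be the law of $(g/\|g\|,g'/\|g'\|)$.

**Lemma 8.** *Let $0<\rho\le1/2$, let $s$ be a uniform sign, and let $(u,x)\sim\mu_{s\rho}$. Alice holds $u$, Bob holds $x$, and both may use private randomness. For every protocol whose transcript $\Pi$ has finite entropy,*
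$$\mathsf I(s;\Pi)\le2\rho^2\big(\mathsf I(\Pi;u\mid x,s)+\mathsf I(\Pi;x\mid u,s)\big).$$

*Proof.* Fix $s$, and regard the protocol as one on $(g,g')$. Let $\mathbb P_s$ be the law of $\Pi$, and $\mathbb P_0$ its law for independent inputs. Hadar et al. [12, Thms. 4 and 5] prove that every interactive protocol satisfies
$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_0)\le\rho^2\,\mathsf I(\Pi;g,g'),\qquad \mathsf I(g;g')-\mathsf I(g;g'\mid\Pi)\le\rho^2\,\mathsf I(\Pi;g,g').$$
By the chain rule,
$$\mathsf I(\Pi;g,g')=\mathsf I(\Pi;g\mid g')+\mathsf I(\Pi;g'\mid g)+\mathsf I(g;g')-\mathsf I(g;g'\mid\Pi).$$
The transcript depends on the inputs only through $(u,x)$, so
$$\mathsf I(\Pi;g\mid g')=\mathsf H(\Pi\mid g')-\mathsf H(\Pi\mid u,x)\le\mathsf I(\Pi;u\mid x),$$
and symmetrically for $g'$. Together these give
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\le\frac{\rho^2}{1-\rho^2}\big(\mathsf I(\Pi;u\mid x)+\mathsf I(\Pi;x\mid u)\big).$$
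Finally, $\mathsf I(s;\Pi)\le\mathbb E_s\,\mathrm{KL}(\mathbb P_s\|\mathbb P_0)$. ∎

We now show that a learner that rarely errs must solve many instances of this problem on its own link.

**Theorem 9.** *There are absolute constants $c,\Lambda_0>0$ with the following property. Let*
$$\Lambda=\min\{d,\gamma^{-2}\}\ge\Lambda_0,\qquad K=\min\{d^2,\gamma^{-2}\},\qquad T\ge m\Lambda .$$
*For every protocol for the linear kernel on the unit ball of $\mathbb R^d$, there is a fixed $\gamma$-separable sequence of at most $T$ examples on which*
$$\mathbb EM\ge\frac{c\,m\Lambda}{\log(2K/\Lambda)}\qquad\text{or}\qquad\mathbb EC\ge\frac{c\,mK}{\log(2K/\Lambda)} .$$

*Proof.* **Parameters.** Let
$$q=\rho^{-2}=\max\{q_0,\,c_1K/\Lambda\},\qquad P=\lfloor c_2\Lambda\rfloor,\qquad n=d-P .$$
The large constant $q_0\ge4$ is determined at the end. Since $1\le K/\Lambda\le d$, we can then choose $c_1,c_2$ small and $\Lambda_0$ large such that $P\ge1$ and
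$$n\ge4800\,q,\qquad \frac{\rho}{400\sqrt{2(P+256)}}\ge\gamma .\tag{5}$$
Put $D=\lceil\log_2(32/\rho)\rceil$ and $\Delta=32\cdot2^{-D}\in(\rho/2,\rho]$. We have $P\in\Omega(\Lambda)$, $Pq\in\Omega(K)$ and $D\in O(\log(2K/\Lambda))$. It therefore suffices to construct a random sequence on which, for a small constant $\eta$, no protocol achieves both
$$\mathbb EM\le\eta\,mP/D\qquad\text{and}\qquad\mathbb EC\le\eta\,mPq/D.\tag{6}$$

**Frames.** A frame is an orthonormal $P$-tuple in $\mathbb R^{d-1}$. Let $U=(u_1,\dots,u_P)$ be a uniformly random frame, and let $s\in\{\pm1\}^P$ be independent uniform signs. Starting from $F_0=U$, we replace one vector at a time and obtain frames $F_j=(x_1,\dots,x_j,u_{j+1},\dots,u_P)$.

In step $j$, let $Q_j=(x_{<j},u_{>j})$. Its orthogonal complement $W_j$ has dimension $n$ and contains $u_j$. We draw $x_j\in W_j$ from $\mu_{s_j\rho}$, conditioned on the first component being $u_j$. Write $X=F_P$.

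Given $s$, the frames form a Markov chain whose law is invariant under orthogonal maps. Hence each $F_j$ is uniform given $s$, and the following hold.

- (F1) $Q_j$ is independent of $s$. Given $(Q_j,s)$, the pair $(u_j,x_j)$ has law $\mu_{s_j\rho}$ on $W_j$.
- (F2) $\langle u_{j'},x_j\rangle=0$ for all $j'>j$.
- (F3) $s_j\langle u_j,x_j\rangle\ge\rho/2$ with probability at least $0.99$.

For (F3), Chebyshev's inequality gives $s_j\langle g,g'\rangle\ge3\rho n/4$ and $\|g\|^2,\|g'\|^2\le3n/2$, except with probability $48q/n\le0.01$.

**The sequence.** All learners have the same $U$. Given $U$, each learner $i$ has its own independent copy $(s^i,X^i)$. Draw a uniform $\theta\in\{\pm1\}^P$ and a uniform offset $\xi\in[0,\Delta)$, and let $w=\sum_j\theta_ju_j$.

Call a number $v$ *regular* if $|v|\le10$ and $v$ has distance at least $\Delta/200$ from the grid $\xi+\Delta\mathbb Z$. Bisection of $[\xi-16,\xi+16)$ finds the grid cell of a regular $v$ by comparing it with $D$ grid points $\tau_1(v),\dots,\tau_D(v)\in(-16,16)$.

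The sequence has $P$ phases, in each of which the learners are visited in order. In phase $j$, for learner $i$, let $v=\langle w,x^i_j\rangle$ and draw an independent uniform $l^i_j\in[D]$. If $v$ is not regular, the learner is skipped. Otherwise, with $\tau=\tau_{l^i_j}(v)$, it receives the instance $(x^i_j,-\tau/16)/\sqrt2$ with label $\operatorname{sign}(v-\tau)$.

By (5), the unit vector $(w,16)/\sqrt{P+256}$ separates the sequence with margin $\gamma$. By (F2), the phases before $j$ do not depend on $\theta_j$.

Assume (6). For a given learner, let $p_j$ be the probability that it errs in phase $j$, and $b_j$ the expected number of bits on its link in that phase. By averaging, some learner satisfies
$$\sum_jp_j\le2\eta P/D,\qquad b:=\sum_jb_j\le2\eta Pq/D .$$
We fix this learner and drop its index. Let $R$ consist of the protocol's randomness, $\theta$, $\xi$ and all $l^i_j$.

**Rewinding.** For $\sigma\in\{\pm1\}$, let $v^\sigma$ be the value of $\langle w,x_j\rangle$ when $\theta_j$ is set to $\sigma$. Then
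$$v^+-v^-=2\langle u_j,x_j\rangle .$$
Since $\mathbb E(v^\sigma)^2\le1$, each $v^\sigma$ is regular with probability at least $0.98$.

A *trial* $(\sigma,l)$ starts from the actual state of the system before phase $j$. It runs that phase with $\theta_j=\sigma$ and $l_j=l$ until our learner predicts or is skipped. The pair $(\theta_j,l_j)$ is uniform on $2D$ values, is independent of all other random choices, and does not affect earlier phases. Hence some trial ends in a mistake of our learner with probability at most $2Dp_j$. Likewise, all trials together use at most $2Db_j$ bits on its link in expectation.

The *search* of phase $j$ is a two-party procedure. Bob simulates our learner, and Alice simulates the rest of the system. For each $\sigma$, they perform $D$ bisection steps on $[\xi-16,\xi+16)$:

1. They rewind to the start of phase $j$ and run it with $\theta_j=\sigma$. Our learner receives the instance formed from $x_j$ and the current midpoint.
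2. Bob announces the prediction. They keep the upper half if it is $+1$, and the lower half otherwise.

They abort if the simulated traffic on the link would exceed $200Db_j$ bits in total. The transcript $Y_j$ of the search thus has $O(D(b_j+1))$ bits.

Suppose that $v^+$ and $v^-$ are regular, that our learner errs in no trial, and that the trials stay within this budget. By induction, the steps of the search are then exactly the $2D$ trials, and they find the cells of $v^+$ and $v^-$. If also $s_j\langle u_j,x_j\rangle\ge\rho/2$, then $s_j(v^+-v^-)\ge\Delta$, so the order of the two cells reveals $s_j$. By Markov's inequality and (F3), $Y_j$ determines $s_j$ with error probability at most
$$0.04+2Dp_j+0.01+0.01 .$$
The average of these errors over $j$ is at most $0.06+4\eta\le1/4$.

**Direct sum.** Let $Z_j$ be the record of the actual phase $j$ at our learner. It states whether the learner was skipped and gives the index of its threshold and its label. It also lists the messages received before the instance, between instance and label, and afterwards. Its expected length is $O(b_j+D)$. For $Z=(Z_1,\dots,Z_P,Y_1,\dots,Y_P)$ we obtain
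$$\mathsf H(Z\mid R)\le c_3D(b+P),\tag{7}$$
where $c_3$ is an absolute constant that does not depend on the other constants.

For each $j$, consider the following protocol. The variables $Q_j$, $R$ and $s_{-j}=(s_{j'})_{j'\ne j}$ are public. Alice holds $u_j$ and Bob holds $x_j$. Alice privately samples $u_{<j}$ from its conditional law given $(F_{j-1},s_{<j})$, and then the frames of the other learners given $U$. She does not need $s_j$ for this, and by the Markov property the joint law is the correct one.

Since $x_{<j}$ is public, Alice can simulate all phases before $j$ alone. She sends $Z_{<j}$, from which Bob recovers the state of our learner. They then run the search. The transcript $\Pi_j=(Z_{<j},Y_j)$ is a function of $Z$.

By (F1), Lm. 8 applies conditionally on the public variables. With Fano's inequality and the concavity of the binary entropy, which is below $5/6$ at $1/4$, we get
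$$\frac P6\le\sum_j\mathsf I(s_j;\Pi_j\mid Q_j,s_{-j},R)\le\frac2q\sum_j\Big(\mathsf I(\Pi_j;u_j\mid F_j,s,R)+\mathsf I(\Pi_j;x_j\mid F_{j-1},s,R)\Big).$$
Given $(F_j,s,R)$, the vectors $x_{>j}$ are independent of $u_j$. Therefore
$$\mathsf I(\Pi_j;u_j\mid F_j,s,R)\le\mathsf I(Z,x_{>j};u_j\mid F_j,s,R)=\mathsf I(Z;u_j\mid X,u_{>j},s,R).$$
By the chain rule, the right-hand sides sum to $\mathsf I(Z;U\mid X,s,R)\le\mathsf H(Z\mid R)$. Similarly, $u_{<j}$ is independent of $x_j$ given $(F_{j-1},s,R)$, so
$$\mathsf I(\Pi_j;x_j\mid F_{j-1},s,R)\le\mathsf I(Z;x_j\mid U,x_{<j},s,R).$$
These terms sum to $\mathsf I(Z;X\mid U,s,R)\le\mathsf H(Z\mid R)$. With (7),
$$\frac P6\le\frac{4c_3D(b+P)}q\le4c_3P\Big(2\eta+\frac Dq\Big).$$
Since $D\le6+\frac12\log_2q$, this is false for $\eta$ small and $q_0$ large. Hence (6) is impossible. ∎

Together, these results show that the trade-off between mistakes and communication is a step function, up to logarithmic factors.

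**Corollary 10.** *In the setting of Thm. 9, let $m\ge\Lambda$ and let the adversary be oblivious. With $\tilde O(mK)$ bits, $\tilde O(\Lambda)$ mistakes can be achieved in expectation. Every protocol that always uses fewer than $c\,mK/\log(2K/\Lambda)$ expected bits makes $\tilde\Omega(m\Lambda)$ expected mistakes on some sequence. Isolated learners make $\tilde O(m\Lambda)$ mistakes.*

*Proof.* Take $\delta=1/T$. For $d\le\gamma^{-1}$, use Prop. 6(a). For $\gamma^{-1}<d<\gamma^{-2}$, use Prop. 6(b) and $d^2=\Lambda^2\le mK$. For $d\ge\gamma^{-2}$, use Thm. 5(a). The lower bound is Thm. 9. Isolated learners each run the Perceptron or the cutting-plane method. ∎

Finally, we ask whether hypothesis classes other than kernel classes could serve the same purpose. Let $\mathcal F$ be any class of functions from a countable set $\mathcal X$ to $\{\pm1\}$. We say that $\mathcal F$ **has kernel margin $\gamma$** if there is a kernel with $k(x,x)\le1$ such that, for each $f\in\mathcal F$, some $w_f$ of norm at most $1$ satisfies $f(x)\langle w_f,\Phi(x)\rangle\ge\gamma$ for all $x$.

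**Theorem 11.** *Consider the sequences of $m$ examples, labeled by a member of $\mathcal F$, in which learner $i$ receives the $i$-th example. Suppose that for some $m$, some $\beta>0$ and some finite $b$, a protocol uses at most $b$ bits per link and has $\mathbb EM\le(1/2-\beta)m$ on all these sequences. Then $\mathcal F$ has kernel margin $\beta\,2^{-O(b+1)}$.*

*Proof.* First let $\mathcal X$ and $\mathcal F$ be finite. Let $\mathcal K$ be the convex hull of the matrices $\pm\mathbf 1[f\in A]\,\mathbf 1[x\in A']$ for $A\subseteq\mathcal F$ and $A'\subseteq\mathcal X$.

Fix a distribution $\pi$ on $\mathcal F\times\mathcal X$. Draw $f$ from its marginal, and draw $m$ instances independently from $\pi(\cdot\mid f)$. Some learner errs with probability at most $1/2-\beta$. A party that knows $f$ can simulate everything except this learner, and a party that knows the learner's instance $x$ can simulate the learner. Fixing all coins gives a deterministic two-party protocol with $O(b+1)$ bits whose announced output has correlation at least $2\beta$ with $f(x)$ under $\pi$.

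Its transcripts partition $\mathcal F\times\mathcal X$ into at most $2^{O(b+1)}$ rectangles with constant output. Dividing the output matrix by the number of rectangles gives $G\in\mathcal K$ with
$$\mathbb E_\pi\big[f(x)G(f,x)\big]\ge\gamma:=\beta\,2^{-O(b+1)} .$$
By the minimax theorem, a single $G\in\mathcal K$ satisfies $f(x)G(f,x)\ge\gamma$ everywhere. Write $G=\sum_la_l\sigma_l\mathbf 1_{A_l\times A'_l}$ with convex weights $a_l$ and signs $\sigma_l$. The vectors
$$w_f=\big(\sigma_l\sqrt{a_l}\,\mathbf 1[f\in A_l]\big)_l,\qquad\Phi(x)=\big(\sqrt{a_l}\,\mathbf 1[x\in A'_l]\big)_l$$
have norm at most $1$ and inner product $G(f,x)$.

In the general case, the positive semidefinite kernels on $\mathcal X\sqcup\mathcal F$ with diagonal at most $1$ form a compact set in the product topology. Each margin constraint is closed, and any finitely many of them can be satisfied. Hence all of them can. ∎

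With Thm. 5, this is a dichotomy. If a class has a positive kernel margin $\gamma$, any number of learners can learn it with $O(\gamma^{-2})$ mistakes and $\tilde O(\gamma^{-2})$ bits each. Otherwise, the worst-case expected number of mistakes under bounded communication is at least $m/2$, for every $m$.

The second case contains classes that are trivial for a serial learner. The indicator functions of the lines of all finite projective planes can be learned with two mistakes. In a plane of order $q$ with $n$ points, however, the centered incidence matrix has spectral norm $\sqrt q$, and the absolute values of its entries sum to at least $n(q+1)$. Pairing it with the matrix $\langle w_f,\Phi(x)\rangle$ gives $\gamma\,n(q+1)\le n\sqrt q$. So no positive margin works for all $q$.

## 4 Discussion

For online classification, the efficiency criterion of [13] can be met for every kernel up to logarithmic factors, with all bits counted and an almost unchanged mistake bound. The protocol transmits no support vectors and needs no divergence threshold. It also addresses the problem of peak communication raised in [13], since every single synchronization has polylogarithmic size per link. On separable data, it becomes quiescent after at most $(1+\alpha)\gamma^{-2}$ synchronizations with high probability.

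The lower bounds show that the choice of kernel methods in [13] is forced. Without a kernel margin, bounded communication does not help. Even for linear models with a small margin, the serial bound of $\tilde O(d)$ mistakes costs $\tilde\Omega(d^2)$ bits per learner once there are many learners, although the target can be described with $\tilde O(d)$ bits.

Our guarantees have limits. They assume that a synchronization ends before the next example arrives, and that the shared randomness is hidden from the adversary. We do not charge for evaluating Gaussian features. In practice, they would be applied to a finite-dimensional approximation of the feature map, such as random Fourier features [18], whose dimension affects the computation but not the communication. The constants are not optimized, and we have not evaluated the protocol empirically.

Two gaps remain. The first is the factor $\log^4(2/\gamma)$ between Thm. 5 and Prop. 7. The second concerns the range $\gamma^{-1}<d<\gamma^{-2}$. There, we obtain $\tilde O(d)$ mistakes at the optimal communication only against oblivious adversaries and for $m\ge d^2\gamma^2$. Without these assumptions, Thm. 5 attains the same communication with the Perceptron's mistake bound.
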